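\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Bounds for divisible codes that are\\ asymptotically sharp for orthogonal arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Duursma's inequalities relate the distance $d$ and the dual distance $d^\perp$ of a $q$-ary code of length $n$ whose weights are divisible by $c$. For fixed $q,c\ge2$ and $n\to\infty$, we replace them with stronger conditions. Apart from the binary even weight distribution, the conditions are necessary for linear codes, and necessary and sufficient for orthogonal arrays with repeated words allowed. For fixed $q$ and $c\to\infty$, the largest limit of $d^\perp/n$ for arrays is asymptotic to $\kappa(q-1)/(qc)^2$, where $10.9\le\kappa\le11$. For binary codes of any length with $c\ge3$ we prove $d^\perp<3n/c^2+5$. A refinement for $2c\mid n$ is attained by infinitely many Reed-Muller codes.
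\end{abstract}

\section{Introduction}

For a $q$-ary linear code with all weights divisible by $c$, Duursma \cite{Duu1}, \cite[Theorem 3]{Duu2} gives the inequalities
\begin{equation}\label{eq:D}
d+cd^\perp\le n+c(c+1),\qquad 2d+cd^\perp\le n+c(c+2).
\end{equation}
The second one is for even binary codes that contain the all-one word, and the binary even weight code has to be excepted from both. The case $d=d^\perp$ yields the Mallows-Sloane bounds \cite{MS}. Two later developments are closest to this paper. Krasikov and Litsyn \cite{KL} and Rains \cite{Rai} lowered the asymptotic constants for self-dual codes. And Boppana, H{\aa}stad, Lee and Viola \cite{BHLV} showed that the largest strength of a binary orthogonal array with weights divisible by $c$ is $\Theta(n/c^2)$. Thus the dependence on $c$ in (\ref{eq:D}) is not the true one, and for $q=2$ the true one is known up to a constant factor.

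We determine the exact asymptotic relation between $d$ and $d^\perp$ for divisible orthogonal arrays, for all fixed $q,c\ge2$. An energy problem on $[0,1]$ defines a number $\tau^*=\tau^*(q,c)$ and a function $\alpha$. Leaving out the even weight distribution, the values $d/n\ge\delta-o(1)$ and $d^\perp/n\ge\tau-o(1)$, with $\tau>0$, can be reached if and only if
\[
\tau\le\tau^*\quad\text{and}\quad\delta\le\alpha(\tau)
\]
(Theorem \ref{thm:main}). For $\delta,\tau>0$ this implies
\[
\delta+c\tau<1\quad\text{and}\quad H(\delta)<H(\delta+c\tau),
\]
with $H$ the $q$-ary entropy function (Corollary \ref{cor:H}). For $q=2$ the last inequality reads $2\delta+c\tau<1$. So in the limit both inequalities (\ref{eq:D}) become strict, and the second one needs no all-one word and extends to every alphabet. For fixed $q$ and $c\to\infty$,
\[
\tau^*(q,c)\sim\kappa\,\frac{q-1}{q^2c^2},\qquad 10.9\le\kappa\le11
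\]
(Theorem \ref{thm:kappa}). For $q=2$ this identifies the constant in the theorem of \cite{BHLV}, when first $n$ and then $c$ tends to infinity. Nonnegativity of the dual weight distribution does not lower $\kappa$ (Proposition \ref{prop:LP}). We also give explicit bounds of order $n/c^2$ that hold for every length, for $c\ge4$ and, in the binary case, for $c\ge3$ (Theorem \ref{thm:finite}).

All upper bounds apply to linear codes. The constructions give arrays with repeated words, and we do not claim that linear codes attain the asymptotic bounds. Nor do we improve the constants of \cite{KL}, \cite{Rai}, which use the full invariance of a self-dual weight enumerator.

Polynomials with zeros in neighbouring pairs are classical in the discrete moment problem \cite{KS}; see \cite{PYY} for their use with bounded independence. The energy problem with an upper constraint is due to Rakhmanov \cite{Rak} and to Dragnev and Saff \cite{DS}. We combine it with a complex saddle point that measures the effect of divisibility. A different problem of potential theory was recently used by Salmon \cite{Sal} to find the rate of the Delsarte bound for unrestricted binary codes.

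\section{Divisible arrays and moments}

Fix integers $q,c\ge2$ and an alphabet of $q$ symbols, one of which is $0$. Let $p=(q-1)/q$. Logarithms are natural.

\begin{defi}
An \emph{array} of length $n$ is a nonempty finite multiset of words of length $n$. It is \emph{divisible} if all its weights are multiples of $c$. Its least nonzero weight is $d$. Its strength $d^\perp-1$ is the largest $t$ such that any $t$ coordinates are uniformly distributed.
\end{defi}

For a linear code, $d$ and $d^\perp$ are the minimum distances of the code and its dual \cite{Del}. We work with relative weights. Let
\[
X_n=\{w/n:0\le w\le n\},\qquad L_n=\{w/n\in X_n:c\mid w\},
\]
and let $b(w/n)=q^{-n}\binom nw(q-1)^w$ be the binomial measure on $X_n$. For a measure $\mu$ we write $\mu(f)=\sum_x\mu(x)f(x)$. The unit mass at $y$ is $[y]$.

\begin{lem}\label{lem:mom}
The distribution $\mu$ of the relative weight in an array satisfies $\mu(f)=b(f)$ for all polynomials $f$ of degree less than $d^\perp$. Conversely, let $\mu\ge0$ be a measure on $L_n$ with rational masses, such that $\mu(f)=b(f)$ for $\deg f\le t$, where $0\le t\le n$. Then $\mu$ is the weight distribution of a divisible array with $d^\perp>t$.
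\end{lem}

\begin{proof}
The $j$-th power of the weight is a sum of functions of at most $j$ coordinates. This gives the first claim. For the second, spread $\mu(w/n)$ evenly over the words of weight $w$ and clear denominators. The fraction of the words of weight $w$ that show a given pattern in $t$ given coordinates is a polynomial in $w$ of degree at most $t$. So each pattern has the same probability for $\mu$ as for $b$.
\end{proof}

\section{Bounds for all lengths}

\begin{thm}\label{thm:finite}
For a divisible array with $q=2$ and $c\ge3$,
\[
d^\perp<\frac{3n}{c^2}+5,\qquad\text{and}\qquad
d^\perp\le4\Big\lceil\frac{3n}{4c^2}\Big\rceil\quad\text{if }2c\mid n.
\]
For a divisible array with $q\ge2$ and $c\ge4$,
\[
d^\perp<\frac{24(q-1)n}{q^2c^2}+5.
\]
\end{thm}

\begin{proof}
Let $W(y)=(y/2)/\sin(y/2)$. The substitution $1+u=e^{iy}$ in the residue $\binom at=\operatorname{Res}\,(1+u)^au^{-t-1}du$ gives
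\[
N_t(x):=\binom{x+(t-1)/2}{t}=i^{-t}\,[y^t]\;e^{ixy}\,W(y)^{t+1}.
\]
Let $Y$ be a random variable whose moments up to order $t>0$ are those of a distribution with even characteristic function $\psi$, and let $|\theta|\le1/4$. If $Y+\theta\in\frac12+\mathbb Z$ and $t\equiv2\pmod4$, then
\begin{equation}\label{eq:half}
0\le\mathbb E\,N_t(Y+\theta)=-[y^t]\;\cos(\theta y)\,\psi(y)\,W(y)^{t+1},
\end{equation}
because a product of $t$ consecutive integers is nonnegative. If $Y+\theta\in\mathbb Z$ and $t\equiv0\pmod4$, then
\begin{equation}\label{eq:int}
0\le\mathbb E\,YN_{t-1}(Y+\theta)=[y^{t-1}]\;\cos(\theta y)\,\psi'(y)\,W(y)^{t},
\end{equation}
because $N_{t-1}(Y+\theta)$ is zero or has the sign of $Y$. Put $e_k=\zeta(2k)(y/2\pi)^{2k}/k$, so that
\[
\log W(y)=\sum_{k\ge1}e_k,\qquad \log\cos(\theta y)=-\sum_{k\ge1}(4^k-1)(2\theta)^{2k}e_k .
\]
Note that $(4^k-1)(2\theta)^{2k}<1$. The series in (\ref{eq:half}) has the form $\exp(\sum a_ke_k)$, and the series in (\ref{eq:int}) is $\psi''(0)y$ times such an exponential, with $\psi''(0)<0$. Either inequality is contradicted if all its $a_k$ are positive.

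Let $q=2$, suppose that $t<d^\perp$, and take $Y=(w-n/2)/c$, for $w$ the weight of a random word. Then $\psi(y)=\cos^n(y/2c)$, and $Y+\theta$ lies in $\frac12+\mathbb Z$ or in $\mathbb Z$ for a suitable $\theta$. For $c\ge3$ we have $(4^k-1)c^{-2k}\le3/c^2$. In (\ref{eq:half}) this gives $a_k>t-3n/c^2$. In (\ref{eq:int}),
\[
a_k=t-(n-1)(4^k-1)c^{-2k}-c^{-2k}-(4^k-1)(2\theta)^{2k}>t-3n/c^2-1.
\]
Hence $d^\perp$ is at most the first $t\ge3n/c^2+1$ in the appropriate class modulo $4$. If $2c\mid n$, then (\ref{eq:int}) applies with $\theta=0$, and $t\ge3n/c^2$ suffices.

For general $q$, take $Y=(w-w')/c$ for two independent random words, and use (\ref{eq:int}) with $\theta=0$. With $u=y/2c$, $a=2p-1$ and $\gamma=1-a^2=4(q-1)/q^2$,
\[
\psi(y)=|g(u)|^{2n}=(1-\gamma\sin^2u)^n,\qquad g(u)=\cos u+ia\sin u.
\]
The series $B=(ia-g'/g)/\gamma$ satisfies $B(0)=0$ and $B'=1-2iaB+\gamma B^2$. By induction its coefficients have absolute value at most $1$. Since $(-\log|g|^2)'=2\gamma\Re B$, the coefficient of $u^{2k}$ in $-\log|g|^2$ is at most $\gamma/k$. The coefficient of $e_k$ is therefore at most
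\[
\gamma\,(\pi/c)^{2k}/\zeta(2k)\le6\gamma/c^2\qquad(c\ge4).
\]
Here $k=1$ gives equality, $k=2$ uses $c^2\ge15$, and $k\ge3$ uses $\pi^6<6\cdot4^4$. As $\psi'$ is a multiple of $\sin(y/c)|g|^{2n-2}$, we get $a_k\ge t-6\gamma n/c^2-(2/c)^{2k}$. This is positive for $t\ge6\gamma n/c^2+1$.
\end{proof}

The bound $4\lceil3n/4c^2\rceil$ is attained by the following linear codes.
\[
\begin{array}{llll}
\text{Reed-Muller }RM(1,m),\ m\ge3: & c=2^{m-1}, & n=2c, & d^\perp=4.\\
\text{Reed-Muller }RM(2,m),\ m\ge5\text{ odd}: & c=2^{(m-1)/2}, & n=2c^2, & d^\perp=8.\\
\text{Extended Golay code}: & c=4, & n=24, & d^\perp=8.\\
\text{Extended quadratic residue code}: & c=4, & n=48, & d^\perp=12.
\end{array}
\]
For the second family, (\ref{eq:D}) gives only $d^\perp\le2c+2$.

\section{Densities and saddle points}

The zeros of $N_t$ fill an interval of admissible weights. To obtain sharp asymptotic bounds we allow other distributions of zeros.

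\begin{defi}
A \emph{density} is a measurable function $\rho:[0,1]\to[0,1/c]$, and its \emph{mass} is $\int\rho$. For $\lambda\in\mathbb C$, let
\begin{align*}
h_\lambda(z)&=\Re(\lambda z)-\int_0^1\log|z-y|\,(1-\rho(y))\,dy-\log(eq),\\
G(z)&=\int_0^1\frac{1-\rho(y)}{z-y}\,dy.
\end{align*}
\end{defi}

The function $h_\lambda$ is continuous on $\mathbb C$. Off $[0,1]$ it is harmonic, with gradient $\overline{\lambda-G}$.

\begin{lem}\label{lem:saddle}
Let $\lambda\ne0$ and $|\Im\lambda|<\pi(1-1/c)$. Then $G-\lambda$ has exactly one zero $z_\lambda$ off $[0,1]$, and it is simple. There is a piecewise smooth Jordan curve $\Gamma_\lambda$ around $[0,1]$ that passes through $z_\lambda$ in the direction of steepest descent, and on which $h_\lambda$ is maximal only at $z_\lambda$. For fixed $\Re\lambda$, the value $h_\lambda(z_\lambda)$ is a strictly increasing function of $|\Im\lambda|$.
\end{lem}

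\begin{proof}
We first show that on every sufficiently thin ellipse with foci $0$ and $1$, with outward unit normal $N$,
\begin{equation}\label{eq:normal}
\Re\big(N(G-\lambda)\big)>0.
\end{equation}
By symmetry let $\Im z\ge0$. Then $N=e^{i\beta}$ with $2\beta=\arg z+\arg(z-1)$. Put $\vartheta=\arg(z-1)-\arg z$. By convexity of the ellipse, $\Re(N/(z-y))>0$ for $y\in[0,1]$. Hence
\[
\frac{\Re(NG)}{1-1/c}\ge\Re\Big(N\log\frac z{z-1}\Big)=\cos\beta\,\log\Big|\frac z{z-1}\Big|+\vartheta\sin\beta .
\]
Both terms on the right are nonnegative. Let $z$ tend to a point of $[0,1]$ along a sequence for which $\beta$ converges. If $\beta\to\pi/2$, then $\vartheta\to\pi$ and $\Re(N\lambda)\to-\Im\lambda$. Otherwise $z$ tends to $0$ or $1$ and the first term tends to infinity. In both cases (\ref{eq:normal}) holds eventually, and the claim follows by compactness.

By (\ref{eq:normal}), $G-\lambda$ has winding number $-1$ along each thin ellipse. Along a large circle it has winding number $0$. So it has one zero, and the zero is simple.

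Consider the two trajectories of $\dot z=\overline{G(z)-\lambda}$ that leave $z_\lambda$. By (\ref{eq:normal}) they stay outside a thin ellipse. There is no other critical point, and $G(\infty)=0$. So on both of them $h_\lambda$ decreases to $-\infty$, and $z\to\infty$ with $\dot z\to-\bar\lambda$. Stop them where they first meet a large circle, and join the two ends by the arc in the half plane $\Re(\lambda z)<0$. On that arc $h_\lambda<h_\lambda(z_\lambda)$ if the circle is large enough. This defines $\Gamma_\lambda$. If it did not enclose $[0,1]$, the maximum principle would give $h_\lambda\le h_\lambda(z_\lambda)$ in its interior. But at the saddle point $h_\lambda$ increases on both sides of the curve.

Finally, $h_\lambda(z_\lambda)$ is even in $\Im\lambda$. Its derivative with respect to $\Im\lambda$ is $-\Im z_\lambda$, which has the sign of $\Im G(z_\lambda)=\Im\lambda$.
\end{proof}

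We use the values
\[
\lambda_j=\log(q-1)+i\pi(2j/c-1),\qquad j=1,\ldots,c-1.
\]
From now on $\lambda=\lambda_1$, $h=h_\lambda$, and $S=h(z_\lambda)$ is the \emph{saddle value} of $\rho$. For $(q,c)=(2,2)$, where $\lambda=0$, we put $S=-\infty$. For a polynomial $f$, let
\[
\Delta(f)=c\sum_{x\in L_n}b(x)f(x)-b(f).
\]

\begin{lem}\label{lem:asy}
Let $T_n\subset L_n$ be such that $\frac1n\sum_{y\in T_n}[y]$ converges weakly to $\rho(y)dy$, and let $P_n(x)=\pm\prod_{y\in T_n}(x-y)$, with any signs.
\begin{enumerate}
\item[(a)] The numbers $b(x)|P_n(x)|$, for $x\in X_n\setminus T_n$, and $b(x)|P_n'(x)|$, for $x\in T_n$, equal $e^{nh(x)+o(n)}$, uniformly in $x$.
\item[(b)] There is a compact set $K$, disjoint from $[0,1]$, such that
\[
|\Delta(P_nR)|\le e^{nS+o(n)}\max_K|R|,
\]
uniformly for all rational functions $R$ for which $P_nR$ is a polynomial of degree less than $n$.
\item[(c)] Let $(q,c)\ne(2,2)$. There are real polynomials $R_n$ of degree at most $2$, nonnegative and uniformly bounded on $[0,1]$, with $\Delta(P_nR_n)\ge e^{nS-o(n)}$.
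\end{enumerate}
\end{lem}

\begin{proof}
Let $\Pi_n(z)=\prod_{y\in X_n}(z-y)$ and $\gamma_n=n!/(qn)^n=(eq)^{-n+o(n)}$. Then
\[
b(w/n)=(-1)^{n-w}\,\gamma_n\,(q-1)^w/\Pi_n'(w/n).
\]
Both numbers in (a) are thus equal to $\gamma_n(q-1)^{nx}/\prod|x-y|$, with the product over all $y\ne x$ in $X_n\setminus T_n$. These points have limit distribution $1-\rho$. They are at least $1/n$ apart, so those within $\varepsilon$ of $x$ contribute $O(n\varepsilon\log(1/\varepsilon))$ to the logarithm. This proves (a).

Write the indicator function of $L_n$ with $c$-th roots of unity. Since $e^{\lambda_j}=-(q-1)e^{2\pi ij/c}$, the residue theorem gives a sum of N\"orlund-Rice integrals (cf.\ \cite{FS}),
\begin{equation}\label{eq:rice}
\Delta(f)=\sum_{j=1}^{c-1}\frac{(-1)^n\gamma_n}{2\pi i}\oint\frac{f(z)\,e^{n\lambda_jz}}{\Pi_n(z)}\,dz .
\end{equation}
A term with $\lambda_j=0$ vanishes when $\deg f<n$. For the other terms we integrate over $\Gamma_{\lambda_j}$. Locally uniformly off $[0,1]$,
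\begin{equation}\label{eq:conv}
\frac1n\log\big|\gamma_nP_n(z)e^{n\lambda_jz}/\Pi_n(z)\big|\to h_{\lambda_j}(z).
\end{equation}
By Lemma \ref{lem:saddle}, the maximum of $h_{\lambda_j}$ on $\Gamma_{\lambda_j}$ is $S$ for $j=1,c-1$, and is smaller for the other $j$. This proves (b).

For (c), let $I_n(R)$ be the term $j=1$ for $f=P_nR$, with $R$ a fixed real polynomial. On a small disc around $z_\lambda$, write $\gamma_nP_ne^{n\lambda z}/\Pi_n=\pm e^{n\phi_n}$. The $\phi_n'$ converge uniformly to $\lambda-G$, so $\phi_n$ has a critical point $z_n\to z_\lambda$, with $\phi_n''(z_n)\to-G'(z_\lambda)\ne0$. Move $\Gamma_\lambda$ inside the disc to the path of steepest descent through $z_n$. Laplace's method gives
\begin{equation}\label{eq:lap}
|I_n(1)|=e^{nS+o(n)},\qquad I_n(R)=I_n(1)\,(R(z_\lambda)+o(1)).
\end{equation}
For $c\ge3$, the term $j=c-1$ is the conjugate of $I_n(R)$, and the remaining terms are exponentially smaller. As $z_\lambda$ is not real, there are four squares of real linear polynomials with values $\pm1,\pm i$ at $z_\lambda$. For each $n$, one of them has $\Re(I_n(1)R(z_\lambda))\ge|I_n(1)|/2$. For $c=2$ there is only one term. It is real, and $z_\lambda>1$ because $\lambda>0$. Now one of $1$ and $1-x$ serves as $R_n$.
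\end{proof}

Let $\rho$ have mass $\tau$, with $0<\tau<1/c$, and let $J\subset[0,1]$ be the support of $1/c-\rho$. We make a standard choice of $T_n$. Starting at $0$, divide $[0,1]$ into cells $[x,x+2c/n)$ and a shorter closed remainder. Each cell contains two points of $L_n$. Put them in $T_n$ if $\lfloor\frac n2\int_0^x\rho\rfloor$ takes different values at the two ends of the cell. Put the one or two points of the remainder in $T_n$ if $1\in\supp\rho$. Then Lemma \ref{lem:asy} applies, and
\[
\tau n-4\le|T_n|\le\tau n+2.
\]
The set $T_n$ lies within $2c/n$ of $\supp\rho$, and $L_n\setminus T_n$ lies within $2c/n$ of $J$. Except perhaps for the last point of $L_n$, the zeros come in neighbouring pairs. So we can choose the sign such that $P_n\ge0$ on $L_n$.

The integral $I_n(1)$ does not depend on the contour. Thus (\ref{eq:conv}) and (\ref{eq:lap}) also show that
\begin{equation}\label{eq:minmax}
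\max_\Gamma h\ge S
\end{equation}
for every piecewise smooth Jordan curve $\Gamma$ around $[0,1]$.

\begin{prop}\label{prop:upper}
If $S>\max_Jh$, then for large $n$ every divisible array has $d^\perp\le\tau n+4$.
\end{prop}

\begin{proof}
The polynomial $f=P_nR_n$ is nonnegative on $L_n$. By Lemma \ref{lem:asy}(a) and (c),
\[
b(f)=c\sum_{x\in L_n}b(x)f(x)-\Delta(f)\le e^{n\max_Jh+o(n)}-e^{nS-o(n)}<0 .
\]
Lemma \ref{lem:mom} gives $d^\perp\le\deg f$.
\end{proof}

\begin{prop}\label{prop:lower}
Let $S<\ell=\min_{\supp\rho}h$. Assume that $\delta=0$, or that $h<\ell$ on $[0,\delta]$. Then for all large $n$ there is a divisible array with $d\ge\delta n$ and $d^\perp\ge\tau n-4$.
\end{prop}

\begin{proof}
Let $m$ be the restriction of $cb$ to $L_n\cap[\delta,1]$. This set contains $T_n$ for large $n$. For $y\in T_n$, let $Q_y(x)=P_n(x)/((x-y)P_n'(y))$ be the Lagrange polynomial. The measure
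\begin{equation}\label{eq:mu}
\mu=m+\sum_{y\in T_n}\big(b(Q_y)-m(Q_y)\big)\,[y]
\end{equation}
has rational masses and agrees with $b$ in degrees less than $|T_n|$. We have
\[
b(Q_y)-m(Q_y)=-\Delta(Q_y)+c\sum_{x\in L_n,\ x<\delta}b(x)Q_y(x).
\]
By Lemma \ref{lem:asy}(a), $1/|P_n'(y)|\le b(y)e^{-n\ell+o(n)}$. Parts (b) and (a) then bound the two terms by $e^{-\varepsilon n}b(y)$, for some $\varepsilon>0$ independent of $y$. So $\mu=(1+o(1))m$ uniformly, and Lemma \ref{lem:mom} applies.
\end{proof}

\section{The asymptotic bounds}

The two propositions meet when $\max_Jh=\min_{\supp\rho}h$. Let
\[
H(x)=x\log(q-1)-x\log x-(1-x)\log(1-x).
\]
On $[0,1]$ we have $h(x)=\int\log|x-y|\,\rho(y)\,dy+H(x)-\log q$.

\begin{defi}\label{def:eq}
For $0<\tau\le1/c$, let $\rho_\tau$ be the density of mass $\tau$ that minimizes
\[
\iint\log\frac1{|x-y|}\,\rho(x)\rho(y)\,dx\,dy-2\int H(x)\rho(x)\,dx,
\]
and let $\alpha(\tau)=\min\supp\rho_\tau$.
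\end{defi}

We recall the standard facts (cf.\ \cite{Rak}, \cite{DS}). The functional is weakly continuous and strictly convex on a weakly compact convex set, so the minimizer exists and is unique. The first variation is $-2h$, up to a constant. Hence $\rho_\tau$ is characterized by the existence of a number $\ell$ with
\begin{equation}\label{eq:EL}
\rho=0\ \text{ a.e.\ on }\{h<\ell\},\qquad \rho=1/c\ \text{ a.e.\ on }\{h>\ell\}.
\end{equation}
For $\tau<1/c$, the nonempty closed sets $\supp\rho_\tau$ and $J$ cover $[0,1]$ and therefore meet. So $\ell=\max_Jh=\min_{\supp\rho_\tau}h$. On $[0,\alpha(\tau)]$ the function $h$ is strictly concave. If $\alpha(\tau)>0$, it is at most $\ell$ there, with equality at $\alpha(\tau)$. It follows that
\begin{equation}\label{eq:alpha}
\alpha(\tau)=\min\{x\in[0,1]:h(x)\ge\ell\}.
\end{equation}
For $0<\tau<1/c$ we put $F(\tau)=S-\ell$, computed for $\rho_\tau$.

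\begin{lem}\label{lem:F}
The function $\alpha$ is nonincreasing and left continuous. For $(q,c)\ne(2,2)$, the function $F$ is continuous and strictly increasing, and it has a zero in $(0,1/c)$.
\end{lem}

\begin{proof}
Let $\tilde\rho,\tilde h,\tilde\ell$ belong to a mass $\tilde\tau$ with $\tau<\tilde\tau<1/c$. Consider
\[
D(z)=(\tilde h(z)-\tilde\ell)-(h(z)-\ell)=\int\log|z-y|\,(\tilde\rho-\rho_\tau)(y)\,dy+\text{const}.
\]
This function is continuous and tends to $+\infty$ at infinity. At a point of $[0,1]$ with $D<0$ we have $\tilde h<\tilde\ell$ or $h>\ell$. In either case $\tilde\rho\le\rho_\tau$ nearby, by (\ref{eq:EL}). So $D$ is superharmonic on the bounded open set $\{D<0\}$, and vanishes on its boundary. The set is therefore empty. Thus $D\ge0$, and $D>0$ off $[0,1]$, where it is harmonic. Now (\ref{eq:alpha}) gives $\alpha(\tilde\tau)\le\alpha(\tau)$; also $\alpha(1/c)=0$. And (\ref{eq:minmax}), applied to $h$ on the curve $\Gamma_\lambda$ of $\tilde\rho$, gives $F(\tau)<F(\tilde\tau)$.

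Under weak convergence of densities, $h$ converges uniformly on $[0,1]$, the conditions (\ref{eq:EL}) pass to the limit, and $S$ converges by Hurwitz's theorem. By uniqueness, $\rho_\tau$ and $F$ are continuous in $\tau$. Weak convergence also gives $\limsup_{\tau'\to\tau}\alpha(\tau')\le\alpha(\tau)$. With monotonicity this is left continuity.

For a constant density $\rho=1-a$ we have $G(z)=a\log(z/(z-1))$, and
\[
S-h(0)=a\log|e^{\lambda/a}-1|.
\]
As $\tau\to0$ we get $a=1$, and $\ell$ tends to $\max_{[0,1]}h=h(0)+\log q$ by (\ref{eq:EL}). So $F$ tends to $\log(|1+(q-1)e^{2\pi i/c}|/q)<0$. As $\tau\to1/c$ we get $a=1-1/c$, and $\ell$ tends to $\min_{[0,1]}h=h(0)$. For $c\ge3$ the number $e^{\lambda/a}$ has nonpositive real part, and for $c=2$ it equals $(q-1)^2\ge4$. So $F$ has a positive limit.
\end{proof}

\begin{defi}
For $(q,c)\ne(2,2)$, let $\tau^*=\tau^*(q,c)$ be the zero of $F$. Let $\tau^*(2,2)=1/2$.
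\end{defi}

A binary even array with $d^\perp\ge|L_n|$ has the weight distribution of the even weight code, since its moments determine the distribution. In the rest of this section such arrays are excluded. All other binary even arrays have $d^\perp\le n/2$.

\begin{thm}\label{thm:main}
Fix $q,c\ge2$, and for $q=c=2$ exclude the weight distribution of the even weight code. Let $\delta\ge0$ and $\tau>0$. A sequence of divisible arrays with
\[
n\to\infty,\qquad\liminf d/n\ge\delta,\qquad\liminf d^\perp/n\ge\tau
\]
exists if and only if $\tau\le\tau^*$ and $\delta\le\alpha(\tau)$. In that case it can be chosen to contain every large length. In particular, the two conditions are necessary for linear codes.
\end{thm}

\begin{proof}
Assume the conditions, and let $0<\tau'<\tau$. Then $F(\tau')<0$ and $\alpha(\tau')\ge\delta$. By (\ref{eq:alpha}), Proposition \ref{prop:lower} applies to $\rho_{\tau'}$ with any $\delta'\in[0,\delta)$, and with $\delta'=0$. A diagonal argument, with $\tau'\to\tau$ and $\delta'\to\delta$, gives the sequence.

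Conversely, let a sequence be given. For $(q,c)\ne(2,2)$, Proposition \ref{prop:upper} applies to $\rho_{\tau'}$ for all $\tau'\in(\tau^*,1/c)$. Hence $\tau\le\tau^*$ in all cases. By left continuity it remains to show that $\delta\le\alpha(\tau')$ for $\tau'<\tau$.

Suppose that $\alpha=\alpha(\tau')<\delta'<\delta$. For $\rho_{\tau'}$ we have $S<\ell$. Take the standard set $T_n$ and remove its first pair. The larger point $x_n$ of that pair is at least $c/n$ and tends to $\alpha$. With $P_n\ge0$ on $L_n$ the polynomial for the remaining set, let
\[
f(x)=P_n(x)\,x\,(\delta'-x)\,(1+\delta'-x)^{\lfloor\varepsilon n\rfloor}.
\]
Choose $\varepsilon>0$ so small that, for large $n$, $\deg f<d^\perp$ and $|\Delta(f)|\le e^{n\ell}$. This is possible by Lemma \ref{lem:asy}(b). We estimate $\sum_{L_n}b(x)f(x)$ with Lemma \ref{lem:asy}(a). The terms with $x\ge\delta'$ have total absolute value at most $e^{n\ell+o(n)}$. The other terms are nonnegative, and the term at $x_n$ is at least
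\[
e^{n\ell-o(n)}\,(1+\delta'-\alpha)^{\varepsilon n}.
\]
So $b(f)>0$ for large $n$. But $f\le0$ at every weight of the array, which contradicts Lemma \ref{lem:mom}.
\end{proof}

With $\delta=0$ we see that, for $(q,c)\ne(2,2)$, the largest strength of a divisible array of length $n$ is $(\tau^*+o(1))n$, where $\tau^*<1/c$. For $\delta>0$ the comparison with (\ref{eq:D}) is as follows.

\begin{cor}\label{cor:H}
Fix $q,c\ge2$. If a sequence of divisible arrays has $d/n\to\delta>0$ and $d^\perp/n\to\tau>0$ as $n\to\infty$, then
\[
\delta+c\tau<1\qquad\text{and}\qquad H(\delta)<H(\delta+c\tau).
\]
For $q=2$, this says that $2\delta+c\tau<1$.
\end{cor}

\begin{proof}
We have $\alpha=\alpha(\tau)\ge\delta>0$. A small translation of $\rho_\tau$ to the left is again a density, so minimality gives $\int H'\rho_\tau\ge0$. The density $\rho_\tau$ is not the block of height $1/c$ on $[\alpha,\alpha+c\tau]$. Indeed, for the block $h'(x)\to-\infty$ as $x\uparrow\alpha$, against (\ref{eq:alpha}). Hence $\alpha+c\tau<1$. Since $H'$ is strictly decreasing,
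\[
0\le\int H'\rho_\tau<\frac1c\int_\alpha^{\alpha+c\tau}H'=\frac{H(\alpha+c\tau)-H(\alpha)}c .
\]
By concavity, the right side does not decrease when $\alpha$ is replaced with $\delta$.
\end{proof}

As an example we take triply even codes, with $q=2$ and $c=8$. Blocks are enough for close estimates. Put $z=(1+v)/2$, and let $\rho=1/c$ on $|v|\le a=c\tau$. The saddle point, and the points where $h$ is maximal on $J$ and minimal on $\supp\rho$, are solutions of
\[
\frac{v+a}{v-a}=\pm\Big(\frac{1+v}{1-v}\Big)^c .
\]
The saddle point is $v=iy$ with $c\arctan y=\pi/2+\arctan(y/a)$. At all three points, $2h$ equals $\tau\log|v^2-a^2|-\log|1-v^2|$ plus a common constant. The points and the values of this expression are
\[
\begin{array}{c|cc|cc}
\tau & \text{saddle point} & \text{value} & \text{real point} & \text{value}\\ \hline
0.0426 & 0.29313\,i & -0.1506 & 0.34304\ (\text{max}) & -0.1509\\
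0.0423 & 0.29375\,i & -0.1507 & 0.33588\ (\text{min}) & -0.1501
\end{array}
\]
Propositions \ref{prop:upper} and \ref{prop:lower} give $0.0423\le\tau^*(2,8)\le0.0426$.

\section{Large divisors}

For $c\to\infty$ the binomial weight becomes Gaussian, and Definition \ref{def:eq} becomes the energy problem of Douglas and Kazakov \cite{DK}. For an even function $r:\mathbb R\to[0,1]$ of compact support and mass $k>0$, let
\[
\Phi(u)=\int\log|u-v|\,r(v)\,dv-\tfrac12\Re(u^2)-2\pi\Im u\qquad(\Im u\ge0).
\]
For each $k$ there are such a function $r_k$ and a number $\ell_k$, with $\Phi_k\ge\ell_k$ on $\supp r_k$ and $\Phi_k\le\ell_k$ on $\supp(1-r_k)$. To see this, minimize as in Definition \ref{def:eq} on a long interval $[-B,B]$, with $-u^2/2$ in place of $H$ and with upper constraint $1$. The minimizer is even. Let $\beta$ be the largest point of its support. Some $u_0\in[0,k]$ lies in $\supp(1-r)$, and so
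\[
-2-k^2/2\le\Phi(u_0)\le\Phi(\beta)\le k\log(2\beta)-\beta^2/2 .
\]
Thus $\beta<B$ for large $B$, and concavity extends $\Phi\le\ell_k$ beyond $B$. Let
\[
F_\infty(k)=\min_{y>0}\Phi_k(iy)-\ell_k,\qquad\kappa=\sup\{k:F_\infty(k)<0\}.
\]
The minimum exists for every $r$, since $\frac d{dy}\Phi(iy)$ lies between $y-2\pi$ and $y-\pi$. The argument for $D>0$ in Lemma \ref{lem:F} shows that $\Phi_k(iy)-\ell_k$ is strictly increasing in $k$. So $F_\infty$ is strictly increasing.

\begin{thm}\label{thm:kappa}
We have $10.9\le\kappa\le11$, and for every fixed $q\ge2$,
\[
\lim_{c\to\infty}c^2\,\tau^*(q,c)=\kappa\,\frac{q-1}{q^2}.
\]
\end{thm}

\begin{proof}
Let $\omega=p(1-p)/c$ and $\eta=\omega/c=(q-1)/(qc)^2$. For $r$ as above and $c$ large, $\rho(p+\omega u)=r(u)/c$ is a density of mass $k\eta$. Near $p$, for $\Im z\ge0$,
\[
h(z)=\int\log|z-y|\,\rho(y)\,dy+\Re H(z)-\log q-\frac{2\pi}c\Im z .
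\]
Expanding $H$ at its maximum $p$ gives, uniformly for bounded $u$,
\begin{equation}\label{eq:scale}
h(p+\omega u)=\eta\,\big(k\log\omega+\Phi(u)+O(1/c)\big).
\end{equation}
By symmetry, a minimum of $\Phi(iy)$ is a critical point of $\Phi$. By Hurwitz's theorem it is a limit of critical points of $h(p+\omega u)$, and by Lemma \ref{lem:saddle} these correspond to $z_\lambda$. Since $h$ is concave on each side of the support, its maximum on $J$ is taken at bounded $u$. Thus, on the scale of (\ref{eq:scale}), the numbers $S$, $\max_Jh$ and $\min_{\supp\rho}h$ tend to
\[
\min_{y>0}\Phi(iy),\qquad\max_{\supp(1-r)}\Phi,\qquad\min_{\supp r}\Phi .
\]
By Propositions \ref{prop:upper} and \ref{prop:lower}, for large $c$ we have $\tau^*\le k\eta$ if the first of these exceeds the second, and $\tau^*\ge k\eta$ if the first is less than the third.

For the numerical bounds, let $r$ be the indicator function of $[-2s,2s]$, with $k=4s$, and put $u=2sv$. Then $\Phi=2s\,\varphi(v)+\text{const}$, where
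\begin{align*}
\varphi(v)&=(1+v)\log|1+v|+(1-v)\log|1-v|-sv^2\qquad(v\text{ real}),\\
\varphi(iy)&=\log(1+y^2)-2y\arctan y-\pi y+sy^2 .
\end{align*}
For $s>1$ the three extrema are at the positive solutions of $2sy=\pi+2\arctan y$, of $v=\coth sv$, and of $v=\tanh sv$. We find
\[
\begin{array}{c|cc|cc}
k & y & \varphi(iy) & v & \varphi(v)\\ \hline
11 & 0.8212 & -1.3391 & 1.00786\ (\text{max}) & -1.3557\\
10.9 & 0.8309 & -1.3562 & 0.99102\ (\text{min}) & -1.3475
\end{array}
\]
So $10.9\le\tau^*/\eta\le11$ for large $c$. The choice $r=r_k$ gives $\liminf\tau^*/\eta\ge k$ when $F_\infty(k)<0$, and $\limsup\tau^*/\eta\le k$ when $F_\infty(k)>0$. Hence $F_\infty$ changes sign, and $\tau^*/\eta\to\kappa$.
\end{proof}

For binary arrays the limit is $\kappa/4\ge2.725$, so the constant $3$ in Theorem \ref{thm:finite} cannot be lowered by as much as ten percent.

So far we have not used that the dual weight distribution of a linear code is nonnegative. We show that these inequalities, added to the ones we have used, do not lower $\kappa$. Let $K_j$ be the Krawtchouk polynomial of degree $j$ in the variable $x=w/n$, and let $v_j=\binom nj(q-1)^j$. Then $K_j(0)=b(K_j^2)=v_j$, the $K_j$ are orthogonal for $b$, and the MacWilliams transform of $\mu$ is the sequence $\mu(K_j)$ \cite{Del}.

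\begin{prop}\label{prop:LP}
Fix $q\ge2$ and $0<k<\kappa$. Let $c$ be sufficiently large, and even if $q=2$. For all large $n$ there is a probability measure $\mu^+$ on $L_n$ with $\mu^+(0)>0$, with $\mu^+(K_j)\ge0$ for $0\le j\le n$, and with $\mu^+(K_j)=0$ for $1\le j\le k(q-1)n/(qc)^2$.
\end{prop}

\begin{proof}
Choose $k<k'<\kappa$, and let $\rho$ be obtained from $r_{k'}$ as in the previous proof. Let $\mu$ be the measure (\ref{eq:mu}) for $\delta=0$. Put
\[
t=\lfloor k\eta n\rfloor,\qquad t'=|T_n|-1,\qquad g=K_0+\cdots+K_t,\qquad\varepsilon=2c/\sqrt{v_{t'}},
\]
\[
\nu=\mu-\varepsilon\sum_{y\in T_n}b(gQ_y)\,[y],\qquad\mu^+=\nu+\varepsilon\,[0].
\]
Below, $C$ denotes constants that are independent of $c$ and $n$, and $n$ is large in terms of $c$. For $x=p+\omega u$ we have $|P_n(x)/(x-y)|\le\omega^{t'}(|u|+C)^{t'}$. Hoeffding's inequality gives $b(x)\le e^{-2n\omega^2u^2}$, where $\omega^2=p(1-p)\eta$. Lemma \ref{lem:asy}(a) and (\ref{eq:scale}) give $b(y)|P_n'(y)|\ge\omega^{t'}e^{-C\eta n}$. Together these show that $b(Q_y^2)^{1/2}\le e^{C\eta n}b(y)$. By Cauchy-Schwarz,
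\[
\varepsilon\,|b(gQ_y)|\le e^{C\eta n}\,(v_t/v_{t'})^{1/2}\,b(y),\qquad
v_t/v_{t'}\le\Big(\frac{t'}{n-t'}\Big)^{t'-t}.
\]
Here $t'-t\sim(k'-k)\eta n$, and $t'/n\sim k'\eta$ is small for large $c$. So the correction is $o(b(y))$, and $0\le\nu\le2cb$.

For $\deg f\le t'$ we have $\mu^+(f)=b(f)-\varepsilon b(gf)+\varepsilon f(0)$. Thus $\mu^+(K_j)$ is $1$ for $j=0$, is $0$ for $1\le j\le t$, and is $\varepsilon v_j$ for $t<j\le t'$. For larger $j$,
\[
\mu^+(K_j)\ge\varepsilon v_j-2c\sqrt{v_j},
\]
which is nonnegative when $v_j\ge v_{t'}$. For $q\ge3$ this covers all $j>t'$. For $q=2$ it covers $t'<j\le n-t'$, and the remaining cases follow from $K_{n-j}=K_j$ on even weights.
\end{proof}

\end{document}
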